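# Signed Cross-Play: Learning Global Nash Equilibrium with a Number of Best Responses Independent of Team Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized self-play (SP) in a two-team zero-sum game can stop at a local Nash equilibrium (NE) that a coordinated opponent exploits. Policy-Space Response Oracles (PSRO) and Fictitious Cross-Play (FXP) pursue a global NE by training team best responses, each of which is a full cooperative training run. We determine how many such runs are needed when cooperation inside a team is arbitrary and opposing agents interact in pairs.

FXP can stall forever in these games, for every real self-play ratio. PSRO with the best possible meta-solver needs $\exp(\Theta(1/\epsilon))$ best responses to reach exploitability $\epsilon$. We introduce *Signed Cross-Play* (SXP), whose decentralized main agents learn from their cross-play Q-function *minus* their self-play Q-function. With $m$ actions per agent, SXP needs $O(m\log^2 m/\epsilon^2)$ best responses, however large the teams are. No algorithm improves on this by more than the logarithmic factor. Once two agents can jointly interact with one opponent, bounded utilities no longer permit any bound independent of team size.

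## 1 Introduction

Self-play lets every agent improve its own policy while treating the others as part of the environment. In a game between two teams, the result may be stable against each single agent and still lose to a joint deviation. Xu et al. [1] call this a *local* NE and ask how to learn a *global* NE efficiently.

PSRO [3] reaches a global NE by repeatedly training a team best response (BR) to a mixture of earlier policies, but it may need a great many of them. FXP [1] was designed to lower this cost. It trains a main policy by self-play with weight $\eta$ and by play against a population with weight $1-\eta$. It also trains a counter population of BRs to the main policy's checkpoints. FXP is strong in experiments, but it has no convergence theorem. It has remained open whether a decentralized main policy, which is itself prone to local NEs, can provably save best responses.

In this work, we show that it can save exponentially many, provided the two weights sum to zero instead of one. We study games with *pairwise rivalry*: the utility is an arbitrary function of each team's own joint action, plus a sum of terms that each couple two opposing agents. Only the total utility is assumed bounded. The table gives the worst-case exploitability after $T$ exact best responses, for binary actions and unrestricted team size.

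| Method | Exploitability | Theorem |
|---|---|---|
| FXP, any fixed real $\eta$, any meta-solvers | $\Omega(1)$ | 4.1 |
| PSRO, best meta-solver (symmetric games) | $\Theta(1/\log T)$ | 4.2 |
| **SXP** | $O(1/\sqrt T)$ | 5.2 |
| Any population of $T$ policies | $\Omega(1/\sqrt T)$ | 6.1 |

With approximate best responses, the gap is also exponential in a power of the team size $N$. On one game and with one oracle, every combination of SP, PSRO and FXP needs $2^{\Omega(N^{1/3})}$ calls, while SXP needs $O(N^{2/3})$.

SXP works because subtracting the two Q-functions cancels the cooperative part of the utility, which is the part that traps decentralized learners. The main agents then face linear problems, and Grothendieck's inequality bounds the sum of their regrets independently of their number.

## 2 Related Work

Kalogiannis et al. [6] and Anagnostides et al. [7] study learning and computing local NEs in two-team games. For global NEs, Team-PSRO [4] and Team-Fictitious Play [5] give convergence guarantees. Xu et al. [1] prove for one example that SP usually fails and that fixing the opponent enlarges the set of good initializations. We use their notion of preference preservation.

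A second line of work counts best responses. Hazan and Koren [8] show that general games need time polynomial in the number of pure strategies, hence exponential in $N$, even with a BR oracle. Some structural assumption is therefore necessary. Zhang and Sandholm [9] prove exponential lower bounds for double oracle [2], and [10] shows that a change of meta-solver can remove such a slowdown. Our lower bound embeds a bigger-number game, as used in [9], into pairwise duels, and it covers all meta-solvers and main policies. Assos et al. [11] give bounds that do not depend on the number of strategies but are exponential in $1/\epsilon^2$.

Polynomial rates are known when the oracle can optimize other linear objectives than the utility against a real opponent [12, 13]. The closest work is the dual method of Juditsky and Nemirovski [14, 15], which contains the bilinear case of our Lemma 5.1. Appendix B gives a comparison. The cancellation we use is related to the decomposition of games into transitive and cyclic parts [16].

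## 3 Preliminary

### 3.1 Normal-Form Games

Two teams have $N$ agents each, and each agent has at most $m\ge2$ actions. For joint actions $x,y$, team 1 receives $U(x,y)\in[-1,1]$ and team 2 receives $-U(x,y)$. We extend $U$ bilinearly to distributions. The game is *symmetric* if $U(x,y)=-U(y,x)$.

A *policy* is a product distribution over a team's joint actions. PSRO and FXP output mixtures of policies, in which the whole team follows the same sampled member. The *team exploitability* of mixtures $\mu,\nu$ is
$$e(\mu,\nu)=\max_x U(x,\nu)-\min_y U(\mu,y),$$
and a *global NE* is a pair with $e=0$. Given an opposing policy or mixture, a *$\delta$-oracle* returns a joint action whose utility is within $\delta$ of the best. It models one cooperative training run against a fixed opponent.

**Definition 1 (Pairwise Rivalry).** A game has pairwise rivalry if, for some functions $f,g,A_{ij}$,
$$U(x,y)=f(x)-g(y)+\sum_{i,j}A_{ij}(x_i,y_j).\tag{1}$$

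These functions are unknown to the learner and are not individually bounded. The class contains all two-team polymatrix games. Solving the game $f(x)-f(y)$ already requires maximizing an arbitrary $f$, so some cooperative oracle is unavoidable.

### 3.2 Self-play, PSRO and FXP

The Q-function of agent $i$ under policy $\pi$ against opponent $\sigma$ is $Q_i(a;\pi,\sigma)=U((a,\pi_{-i}),\sigma)$. The main agents of FXP learn from the signal
$$\eta\,Q_i(a;\pi,\rho)+(1-\eta)\,Q_i(a;\pi,\sigma),\tag{2}$$
where $\rho$ is the opposing main policy and $\sigma$ is a mixture of the population. In a symmetric game $\rho=\pi$, and SP is the case $\eta=1$.

A learner with two actions is *preference preserving* if it never lowers the probability of an action that has had the larger signal at every step so far. This is the first of the two conditions in [1].

**Definition 2 (Population Method).** Fix $\Lambda\ge1$ and a symmetric game with actions $\pm1$. A population method repeatedly adds one of the following to its population:

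1. a random policy, whose agents draw their probabilities of $+1$ independently and uniformly;
2. the oracle's response to any mixture of the population;
3. any checkpoint of a main policy that starts from a member and is trained by preference preserving agents on signals (2), with arbitrary opponents and $|\eta|+|1-\eta|\le\Lambda$.

It outputs two mixtures of the population. All weights may be chosen by any rule, even one that knows the game.

The case $\Lambda=1$ means $\eta\in[0,1]$. PSRO starts from one random policy and uses only step 2. FXP starts its main policy at random and calls the oracle only on mixtures of main checkpoints.

## 4 A Motivating Example

Fix $\Lambda\ge1$, an integer $d\ge2$, and $n\ge Cd^3$ for a sufficiently large absolute constant $C$. Set
$$M=2^d,\qquad \kappa=\frac1{200},\qquad \theta=\frac{\kappa}{4dM},\qquad \zeta=\sqrt{\frac{10d}{n}}\le\frac\kappa d,\qquad \epsilon_0=\frac{\kappa}{15\Lambda d}.$$
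Each team has $N=4n$ agents with actions $\pm1$, divided into blocks $p,q,p',q'$ of size $n$. Let
$$L(x,y)=\frac{\langle q(x),p(y)\rangle-\langle p(x),q(y)\rangle}{2n},$$
and define $L'$ in the same way from $p',q'$. Thus every agent plays matching pennies against a single opponent.

There are $M$ special joint actions $c_0,\dots,c_{M-1}$, called *playbooks*. By Lemma A.1, their $p$ and $q$ blocks can be chosen so that
$$\left|L(c_j,c_l)-\frac{\operatorname{sign}(j-l)}d\right|\le\zeta\qquad\text{for all }j,l.\tag{3}$$
All playbooks have $q'\equiv-1$. The playbook $c_0$ has $p'\equiv-1$, and the others have $p'\equiv+1$. The cooperative reward is
$$f(c_0)=8\Lambda+1,\qquad f(c_j)=8\Lambda-\theta j\quad(j\ge1),\qquad f(x)=\frac\Lambda n\sum_i x_i\quad\text{otherwise}.$$
Finally, let
$$V(x,y)=f(x)-f(y)+L'(x,y)+\kappa L(x,y),\qquad U=\frac{V}{15\Lambda}.$$
This game is symmetric, has pairwise rivalry, and satisfies $|U|\le1$.

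### 4.1 Self-play and Cross-Play

The linear part of $f$ pulls each main agent toward $+1$ more strongly than any opponent can push back. The oracle finds playbooks, but only in increasing order.

**Theorem 4.1.** *In this game, the following hold except with probability $e^{-\Omega(N)}$ per random policy drawn.*

*(a) With an exact oracle, every output of FXP has exploitability at least $\epsilon_0$, however long it runs.*

*(b) There is an $(\epsilon_0/10)$-oracle with which every population method making at most $2^d-2$ calls has exploitability at least $\epsilon_0$.*

Taking $d=2$ in (a) gives a constant gap for each real $\eta$. Taking $n=\Theta(d^3)$ in (b) gives the bound $2^{\Omega(N^{1/3})}$. All proofs are in Appendix A.

### 4.2 Playing Against a Fixed Population

Exact responses do not remove the exponential dependence on accuracy, and that dependence can be determined.

**Theorem 4.2.** *(a) Let $\Lambda=1$ and $n\ge Cd^34^d$. With probability at least $0.99$, PSRO with an exact oracle has exploitability at least $1/(3000d)$ after $2^d-2$ calls, for every meta-solver and tie-breaking rule.*

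*(b) There is a meta-solver with which PSRO reaches exploitability $\epsilon\le1$ in $\exp(O(1/\epsilon))$ exact calls, in every symmetric game with pairwise rivalry and binary actions.*

## 5 Method

The example shows that useful opponents may lie outside the convex hull of the population. A main policy can supply them if its updates ignore $f$.

### 5.1 Signed Cross-Play

SXP keeps a main policy for each team, $\pi$ and $\rho$. The game need not be symmetric. Each agent labels one of its actions as action $1$.

> **Algorithm 1: Signed Cross-Play (SXP)**
>
> **Input:** uniform main policies $\pi^1,\rho^1$.
>
> **For** $t=1,\dots,T$:
> 1. Obtain the oracle's response $x^t$ to $\rho^t$ and its response $y^t$ to $\pi^t$.
> 2. Each agent $i$ of team 1 computes $\Delta_i^t(a)=Q_i(a;\pi^t,y^t)-Q_i(a;\pi^t,\rho^t)$ and updates $\pi_i$ with the signal $G_i^t(a)=\Delta_i^t(a)-\Delta_i^t(1)$.
> 3. Team 2 does the same with utility $-U$, counter opponent $x^t$ and main opponent $\pi^t$.
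>
> **Output:** the uniform mixtures $\bar x$ of $x^1,\dots,x^T$ and $\bar y$ of $y^1,\dots,y^T$.

Each agent uses the Prod rule [17] with its own scale. It keeps weights $w$, initially all one, and a scale $B$, initially zero, and it plays proportionally to $w$. On receiving $G^t$, it computes
$$S^t=\max_a\Big(\sum_{s\le t}G^s(a)^2\Big)^{1/2}.$$
If $S^t>B$, it restarts with $B=2S^t$ and $w\equiv1$. Otherwise, if $B>0$, it multiplies each $w(a)$ by $1+G^t(a)/(2B)$. The algorithm has no meta-solver, payoff table or tuning parameter.

The main policies are learning the objectives
$$h_t=U(\cdot,y^t)-U(\cdot,\rho^t),\qquad k_t=U(\pi^t,\cdot)-U(x^t,\cdot).$$
Their regret controls the exploitability of the *counter* population.

**Lemma 5.1.** *In every two-team zero-sum game, for any sequence of main policies and any $\delta$-oracle,*
$$e(\bar x,\bar y)\le2\delta+\frac1T\max_x\sum_t\big[h_t(x)-h_t(\pi^t)\big]+\frac1T\max_y\sum_t\big[k_t(y)-k_t(\rho^t)\big].$$

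Under (1), $f$ cancels from $h_t$ and $g$ cancels from $k_t$. Each team's regret is then the sum of its agents' regrets. Our main theorem shows that this sum does not grow with the team.

**Theorem 5.2.** *In every game with pairwise rivalry, for every team size and every $\delta$-oracle, SXP satisfies*
$$e(\bar x,\bar y)\le2\delta+22\,(8\ln m+6)\sqrt{\frac mT}.$$

In the example with $\Lambda=1$, SXP passes below $\epsilon_0$ after $O(d^2)$ calls to the oracle of Theorem 4.1(b).

### 5.2 Practical Implementation

*Estimated Q-functions.* Suppose every signal is estimated to within $\xi/N$. Each agent's regret changes by at most $2T\xi/N$, and its $S^T$ changes by at most $\sqrt T\xi/N$. The bound therefore grows by $O(\xi\log m)$. Such estimates take a number of evaluation games polynomial in $N$, $m$ and $1/\xi$ per round. It is the number of training runs that is independent of $N$.

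*Private observations.* Suppose chance draws a state, agents act on private observations, and the utility has the form (1) in each state. Treating each agent–observation pair as an agent gives another game of the form (1). Hence the bound does not depend on the number of observations either.

*Markov games.* Consider a finite, fully observed Markov game with horizon $H$ and rewards in $[-1/H,1/H]$. Suppose each reward and each transition probability has the form (1) as a function of the joint actions. Run SXP backward over the steps, in all states in parallel, using the values of the counter populations already computed for later steps. Here one oracle call returns a $\delta$-optimal joint action for every state of the current step. The output draws a fresh population member at each step.

**Corollary 5.3.** *With $\delta\le\epsilon/(8H)$, this procedure reaches exploitability $\epsilon$ from every initial state in $O(H^3m\log^2m/\epsilon^2)$ calls, independently of the numbers of agents and states.*

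*Larger interactions.* The method extends to all games with actions $\pm1$ if the counter policy may also face negative weights. Write $\chi_I(x)=\prod_{i\in I}x_i$ and
$$U(x,y)=\sum_{I,J}\hat U(I,J)\chi_I(x)\chi_J(y),\qquad \Gamma=\sum_{I,J\ne\emptyset}|\hat U(I,J)|.$$
Give team 2 one binary learner for each set $J$ that contributes to $\Gamma$, and let $\rho_J$ be its mean action. The main policy becomes the signed measure $\rho(y)=2^{-N}(1+\sum_J\rho_J\chi_J(y))$. Training against it means sampling a uniform opponent and multiplying the reward by $2^N\rho(y)$. Team 1 is treated likewise, and its learner $I$ receives the payoff $a\,\hat h_t(I)$ for action $a=\pm1$.

**Corollary 5.4.** *With a $\delta$-oracle for these signed opponents, $e(\bar x,\bar y)\le2\delta+100\,\Gamma/\sqrt T$ in every game with binary actions.*

For example, suppose the cross-team part of $U$ is an average of $[-1,1]$-valued terms, each involving at most $k$ agents per team. Parseval's identity and Cauchy–Schwarz then give $\Gamma\le2^k$.

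### 5.3 Connections to SP, PSRO and FXP

Dividing (2) by $1-\eta$ and letting $\eta\to-\infty$ gives the SXP signal. The limit is essential. In the example, the uniform policy is trapped in the sense of Lemma A.2, and Prod is preference preserving between restarts. Algorithm 1 with any finite $\eta$ therefore stalls as FXP does.

SXP also exchanges the roles of the two populations. In FXP, counter policies exist to improve the main policy. In SXP, the main policy may remain a weak player. Its task is to pose the opponents whose best responses together form an equilibrium.

## 6 Optimality

The following bounds concern the size of the output, so they apply to every algorithm, whatever its oracles and computing power.

**Theorem 6.1.** *(a) For all $m\ge2$ and $T\ge1$, there is a game with pairwise rivalry in which every mixture $\mu$ of $T$ policies and every $\nu$ satisfy*
$$e(\mu,\nu)\ge\frac1{20}\sqrt{\frac{m-1}{m-1+T}}.$$

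*(b) For infinitely many $N$, there is a game with binary actions, whose cross-team terms each involve two agents of team 1 and one of team 2, in which every mixture $\mu$ of at most $N/8$ policies has $e(\mu,\nu)\ge1/6$ for all $\nu$.*

By (a), $\Omega(m/\epsilon^2)$ policies are necessary for small $\epsilon$. Thus SXP is optimal for fixed $m$, and within a factor $O(\log^2m)$ in general. By (b), Theorem 5.2 cannot extend to the next order of interaction.

## 7 Conclusion

In games with pairwise rivalry, an $\epsilon$-approximate global NE costs $\tilde\Theta(m/\epsilon^2)$ trained policies, uniformly over team sizes. A decentralized main policy attains this bound when self-play and cross-play receive equal and opposite weights, while no meta-solver for PSRO comes close. Our results are theoretical. We have not tested SXP with neural policies, and we do not bound the cost of a single cooperative training run.

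## A Full Proof of Theorems

For a real matrix $Z$, write $\|Z\|_{\infty\to1}=\max_{\|u\|_\infty\le1}\|Zu\|_1$. We use three classical facts.

- **Grothendieck's inequality** [18]. There is a constant $K_G<1.8$ such that, for vectors $w_k$ of Euclidean norm at most one, $\sum_i\|\sum_kZ_{ik}w_k\|_2\le K_G\|Z\|_{\infty\to1}$. Equivalently, there are probability vectors $\alpha,\beta$ such that, for all real $x,y$,
$$|x^\top Zy|\le K_G\|Z\|_{\infty\to1}\Big(\sum_i\alpha_ix_i^2\Big)^{1/2}\Big(\sum_k\beta_ky_k^2\Big)^{1/2}.$$
- **Khintchine's inequality** [19]. For independent uniform signs $s_r$, we have $\mathbb E|b_0+\sum_{r\ge1}b_rs_r|\ge\|b\|_2/\sqrt2$.
- **Hilbert's inequality.** Every finite matrix with entries $1/(j-l)$ off the diagonal and $0$ on it has operator norm less than $4$.

### A.1 The Motivating Example

**Lemma A.1.** *Playbooks satisfying (3) exist, and any two differ in at least two coordinates.*

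*Proof.* We sample the standard dyadic decomposition of the greater-than matrix. Write $j$ with bits $j_1,\dots,j_d$, most significant first. Independently for each $e\in[n]$, draw $r\in[d]$ and $s\in\{0,1\}^{r-1}$ uniformly, and set
$$q_e(c_j)=(-1)^{s_1j_1+\dots+s_{r-1}j_{r-1}},\qquad p_e(c_j)=(-1)^{j_r}q_e(c_j).$$
Given $r$, the expectation of $\frac12[q_e(c_j)p_e(c_l)-p_e(c_j)q_e(c_l)]$ is $\operatorname{sign}(j-l)$ if $r$ is the first position where $j$ and $l$ differ, and zero otherwise. So $L(c_j,c_l)$ is an average of $n$ independent $[-1,1]$-valued variables with mean $\operatorname{sign}(j-l)/d$. By Hoeffding's inequality, (3) fails with probability at most $M^2e^{-n\zeta^2/2}=4^de^{-5d}<1$.

Changing one action changes $L$ by at most $1/n<1/d-\zeta$, and $L(c_l,c_l)=0$. This gives the distance claim. ∎

Let $\bar q'(\pi)$ be the expected average action in block $q'$. Call a policy $\pi$ *trapped* if $\bar q'(\pi)\ge-1/4$ and, for every agent $i$,
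$$\prod_{l\in q',\ l\ne i}\pi_l(-1)\le\frac1{20n}.$$
The uniform policy is trapped. By Hoeffding's and Markov's inequalities, a random policy is trapped except with probability $e^{-n/32}+80n^22^{1-n}=e^{-\Omega(N)}$.

**Lemma A.2.** *In step 3 of Definition 2, a main policy that starts trapped stays trapped, and one that starts at a playbook stays there.*

*Proof.* We work with $V$ in place of $U$. In the signal (2), $f$ has total weight one. The cross-team terms contribute at most $\Lambda/n$ to the difference between an agent's two actions.

Write $f$ as $\frac\Lambda n\sum_ix_i$ plus a bonus in $[0,13\Lambda]$ supported on playbooks. Every playbook has $q'\equiv-1$. At a trapped policy, the signal of $+1$ therefore exceeds that of $-1$ by at least
$$\frac{2\Lambda}n-\frac{13\Lambda}{20n}-\frac\Lambda n>0.$$
Raising probabilities of $+1$ preserves being trapped, so the first claim follows by induction.

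At a playbook, a unilateral deviation leaves the set of playbooks and loses at least $3\Lambda$ in $f$. Every agent strictly prefers its current action, which proves the second claim. ∎

We collect four facts about $V$. The first three use the following identity, valid for $j\ge1$ and any opponent $y$:
$$V(c_j,y)-V(c_0,y)=-\theta j-\big(1+\bar q'(y)\big)+\kappa\big(L(c_j,y)-L(c_0,y)\big).$$

- **(F1)** For $j\ge1$, the difference $V(c_j,y)-V(c_0,y)$ is at most $-1/2$ if $y$ is trapped, and at most $3\kappa/d$ if $y$ is a playbook.
- **(F2)** For $j>t+1\ge1$, the difference $V(c_j,y)-V(c_{t+1},y)$ is at most $-\theta+2\kappa$ for every $y$. It is at most $-\theta+2\kappa\zeta$ if $y\in\{c_0,\dots,c_t\}$.
- **(F3)** We have $V(c_{t+1},y)\ge\kappa/(2d)$ if $y$ is trapped or lies in $\{c_0,\dots,c_t\}$.
- **(F4)** Every joint action other than a playbook is strictly dominated by $c_0$.

For (F3) with $l\le t$,
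$$V(c_{t+1},c_l)=\kappa L(c_{t+1},c_l)-\theta(t+1-l)\ge\kappa\Big(\frac1d-\zeta\Big)-\frac{\kappa}{4d}\ge\frac\kappa{2d}.$$
A trapped $y$ has $\mathbb E f(y)\le5\Lambda$, so $V(c_{t+1},y)\ge1$. For (F4), $c_0$ gains at least $5$ in $f$ and loses at most $2+2\kappa$ in the other terms.

By (F3) and symmetry, any two mixtures of trapped policies and $c_0,\dots,c_t$, with $t\le M-2$, have exploitability at least
$$2\cdot\frac{\kappa}{2d}\cdot\frac1{15\Lambda}=\epsilon_0.\tag{4}$$

**Proof for Theorem 4.1.** Assume all random policies drawn are trapped.

(a) By Lemma A.2, all main checkpoints are trapped. By (F1) and (F4), the unique best response to any mixture of them is $c_0$. Apply (4) with $t=0$.

(b) Consider a mixture of trapped policies and playbooks. Let $t\le M-2$ be its highest playbook index, with $t=0$ if there is none. The oracle returns the best of $c_0,\dots,c_{t+1}$. On all other queries it is exact.

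Let $\lambda$ be the weight of the trapped policies. If $\lambda>6\kappa/d$, then $c_0$ is an exact best response by (F1) and (F4). Otherwise, by (F2) and (F4), the oracle loses at most $2\kappa\zeta+2\kappa\lambda\le14\kappa^2/d$ in $V$. In $U$, this is $14\kappa\epsilon_0<\epsilon_0/10$.

By Lemma A.2 and induction, after $T$ calls the population contains only trapped policies and playbooks of index at most $T$. Apply (4). ∎

**Proof for Theorem 4.2.** (a) The assumption on $n$ gives $2\kappa\zeta<\theta$. By Hoeffding's inequality, the initial random policy $y$ satisfies $|L(c_j,y)|\le\zeta$ for all $j$, except with probability $2Me^{-10d}$. With probability at least $0.99$ this holds and $y$ is trapped. The second bound in (F2) then holds for $y$ as well.

Hence every exact best response to a mixture of $y,c_0,\dots,c_t$ lies in $\{c_0,\dots,c_{t+1}\}$. Conclude by induction and (4).

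(b) We use phases, as in [11]. At the start of a phase, freeze the population $P$. Run multiplicative weights over $P$ against exact best responses for $O(\epsilon^{-2}\log(2|P|))$ rounds, so that its average regret is at most $\epsilon/4$. If some queried mixture $\sigma$ has $\max_xU(x,\sigma)\le\epsilon/2$, output $(\sigma,\sigma)$. Otherwise, the average $\tau$ of the responses satisfies $U(\tau,y)\ge\epsilon/4$ for all $y\in P$. Add the responses to the population.

After $K$ completed phases, $U(\tau_j,\tau_l)\ge\epsilon/4$ whenever $j>l$. By symmetry,
$$\sum_{j\ne l}\frac{U(\tau_j,\tau_l)}{j-l}\ge\frac\epsilon2K(\ln K-1).$$

With actions $\pm1$, write $U=f(x)-g(y)+x^\top Ay$. Since
$$4x^\top Ay=U(x,y)-U(-x,y)-U(x,-y)+U(-x,-y),$$
we have $\|A\|_{\infty\to1}\le1$. It follows that $f$ and $g$ are $O(1)$ after a common shift. The second form of Grothendieck's inequality now gives $U(x,y)=\langle\phi(x),\psi(y)\rangle$ with vectors of norm $O(1)$, and this extends to mixtures by averaging.

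By Hilbert's inequality, used as in [20], the displayed sum is $O(K)$. Thus $K\le e^{O(1/\epsilon)}$. The number of calls satisfies $T=O((K+1)\epsilon^{-2}\log(2T+2))$, so $T\le e^{O(1/\epsilon)}$. ∎

### A.2 Signed Cross-Play

**Proof for Lemma 5.1.** Expanding $h_t$ and $k_t$ shows that, for all $x,y$,
$$\begin{aligned}U(x,y^t)-U(x^t,y)={}&[h_t(x)-h_t(\pi^t)]+[k_t(y)-k_t(\rho^t)]\\&+[U(x,\rho^t)-U(x^t,\rho^t)]+[U(\pi^t,y^t)-U(\pi^t,y)].\end{aligned}$$
The last two brackets are each at most $\delta$. Average over $t$ and maximize over $x,y$. ∎

**Lemma A.3.** *For every sequence of signals and every action $a$, the learner of Section 5.1 satisfies*
$$\sum_t\big[G_i^t(a)-\langle G_i^t,\pi_i^t\rangle\big]\le(8\ln m+6)S_i^T.$$

*Proof.* Signals before the first restart are zero. A restart round contributes at most $2S_i^t$, which is the new value of $B$.

Consider the rounds strictly between a restart and the next one, or the end of the run. In them, $|G_i^t(a)|\le B$ and $\sum G_i^t(a)^2\le B^2$. Using $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$, the weights at the end of this stretch satisfy
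$$\frac{\sum G_i^t(a)}{2B}-\frac14\le\ln w(a)\le\ln\sum_bw(b)\le\ln m+\frac{\sum\langle G_i^t,\pi_i^t\rangle}{2B}.$$
The stretch therefore contributes at most $B(2\ln m+1/2)$.

Successive scales at least double, and the last is at most $2S_i^T$, so they sum to at most $4S_i^T$. The total is at most $4S_i^T(2\ln m+3/2)$. ∎

**Lemma A.4.** *Under pairwise rivalry, the agents of each team satisfy $\sum_iS_i^T\le11\sqrt{mT}$.*

*Proof.* Consider team 1. Let $a_i$ attain the maximum in $S_i^T$, and let $v_j^t=\mathbf e_{y_j^t}-\rho_j^t$, where $\mathbf e_b$ is the point mass at $b$. For $b\ne1$, define
$$D_{i,(j,b)}=A_{ij}(a_i,b)-A_{ij}(1,b)-A_{ij}(a_i,1)+A_{ij}(1,1).$$
The entries of each $v_j^t$ sum to zero, so
$$G_i^t(a_i)=\sum_{j}\sum_{b\ne1}D_{i,(j,b)}\,v_j^t(b).\tag{5}$$

We first show that
$$\max_j\sum_{b\ne1}|u_{j,b}|\le1\quad\Longrightarrow\quad\|Du\|_1\le4.\tag{6}$$
Define policies $\rho^\pm$ by $\rho_j^\pm(b)=\max(\pm u_{j,b},0)$ for $b\ne1$, with the remaining mass on action $1$. The function $h=U(\cdot,\rho^+)-U(\cdot,\rho^-)$ takes values in $[-2,2]$. Switching agent $i$ from $1$ to $a_i$ changes $h$ by $(Du)_i$, whatever the other agents do. Starting from the all-ones joint action, let $x^+$ switch the agents with $(Du)_i>0$, and let $x^-$ switch those with $(Du)_i<0$. Then $\|Du\|_1=h(x^+)-h(x^-)\le4$, proving (6).

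Now put $s_{j,b}=(\sum_tv_j^t(b)^2)^{1/2}$. Since $\|v_j^t\|_2^2\le2$, Cauchy–Schwarz gives $\sum_bs_{j,b}\le\sqrt{2mT}$ for each $j$. By (6), the matrix $Z=D\operatorname{diag}(s)$ has $\|Z\|_{\infty\to1}\le4\sqrt{2mT}$.

Let $w_{j,b}=(v_j^t(b))_{t\le T}/s_{j,b}\in\mathbb R^T$, or zero if $s_{j,b}=0$. By (5) and Grothendieck's inequality,
$$\sum_iS_i^T=\sum_i\Big\|\sum_{j,\,b\ne1}Z_{i,(j,b)}w_{j,b}\Big\|_2\le4K_G\sqrt{2mT}\le11\sqrt{mT}.$$
The argument for team 2 is the same. ∎

**Proof for Theorem 5.2.** By (1), $h_t$ is a constant plus a sum of functions of single agents' actions. Hence
$$h_t(x)-h_t(\pi^t)=\sum_i\big[G_i^t(x_i)-\langle G_i^t,\pi_i^t\rangle\big].$$
By Lemmas A.3 and A.4, the sum over $t$ is at most $11(8\ln m+6)\sqrt{mT}$. The same holds for $k_t$. Apply Lemma 5.1. ∎

**Proof for Corollary 5.3.** Each stage game is a reward plus a linear combination of transition probabilities. It therefore has the form (1), and its values lie in $[-1,1]$. By Theorem 5.2, $T=O(H^2m\log^2m/\epsilon^2)$ rounds give stage exploitability at most $\epsilon/(2H)$ in every state.

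Let $E_h$ be the largest gain that team 1 can obtain, from any state at step $h$, by deviating from the output from that step onward. Splitting a deviation into its first step and its continuation gives $E_h\le\epsilon/(2H)+E_{h+1}$, with $E_{H+1}=0$. So $E_1\le\epsilon/2$, and likewise for team 2. There are $2HT$ calls in total. ∎

**Proof for Corollary 5.4.** The identity behind Lemma 5.1 also holds for signed measures. Both main measures have total mass one, so terms with $I=\emptyset$ or $J=\emptyset$ cancel, and
$$h_t(x)-h_t(\pi^t)=\sum_{I\ne\emptyset}\big(\chi_I(x)-\pi_I^t\big)\hat h_t(I),\qquad \hat h_t(I)=\sum_{J\ne\emptyset}\hat U(I,J)\big(\chi_J(y^t)-\rho_J^t\big).$$
Thus the team's regret is at most the sum of its learners' regrets. Learner $I$ has $S_I^T\le4\sqrt T\sum_{J\ne\emptyset}|\hat U(I,J)|$. By Lemma A.3, each team's regret is at most $4(8\ln2+6)\Gamma\sqrt T\le50\,\Gamma\sqrt T$. ∎

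### A.3 Optimality

**Proof for Theorem 6.1.** Both parts use one device. Split team 1 into two equal halves. Fix a set $\mathcal C$ of joint actions for one half, called words, and a function $R(x,y)\in[-2,2]$ that depends on $x$ only through the first half. Let $f=4$ if both halves play the same word and $f=0$ otherwise. Set $U=(f+R)/6$, and add dummy agents to equalize the teams.

Consider a policy whose halves have laws $P$ and $P'$, and let $c^*$ maximize $P$ over $\mathcal C$. The policy earns the bonus with probability $\sum_{c\in\mathcal C}P(c)P'(c)\le P(c^*)$. Replacing it by $(c^*,c^*)$ gains at least $4(1-P(c^*))$ in $f$ and loses at most that amount in $R$, against every opponent.

So a mixture $\mu$ of $T$ policies is weakly dominated by a distribution $w$ on at most $T$ words. Define $\operatorname{loss}(w)=-\min_yR(w,y)$, and let $w_0$ be uniform on $\mathcal C$. Then, for every $\nu$,
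$$e(\mu,\nu)\ge\frac{\operatorname{loss}(w)-\operatorname{loss}(w_0)}6.\tag{7}$$

(a) Let $k=m-1$ and let $\ell$ be large. The first half has one agent for each $s\in\{\pm1\}^\ell$, with actions $0,\dots,k$. In the word $(a,r)\in[k]\times[\ell]$, agent $s$ plays $a$ if $s_r=1$ and plays $0$ otherwise. Team 2 chooses signs $y_{s,a}$, and
$$R(x,y)=\mathbb E_s\sum_{a=1}^ky_{s,a}\Big(\mathbf 1[x_s=a]-\frac1{2k}\Big).$$
This game has pairwise rivalry, and $|R|\le3/2$. With $W_a=\sum_rw_{a,r}$,
$$\operatorname{loss}(w)=\frac12\sum_a\mathbb E_s\Big|W_a-\frac1k+\sum_rw_{a,r}s_r\Big|.$$
In particular, $\operatorname{loss}(w_0)\le1/(2\sqrt\ell)$.

Suppose $w$ uses $T_a$ words with first index $a$. These $T_a$ weights and the number $1/k-W_a$ sum to $1/k$, so together they have Euclidean norm at least $1/(k\sqrt{T_a+1})$. By Khintchine's and Jensen's inequalities,
$$\operatorname{loss}(w)\ge\frac1{2\sqrt2}\cdot\frac1k\sum_a\frac1{\sqrt{T_a+1}}\ge\frac1{2\sqrt2}\sqrt{\frac k{k+T}}.$$
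Since $1/(12\sqrt2)>1/20$, the claim follows from (7) for large $\ell$.

(b) Let $n$ be a power of two, let $u_1,\dots,u_n\in\{\pm1\}^n$ be orthogonal, and set $N=4n$. The first half plays $(x',x'')\in\{\pm1\}^{2n}$, and the words are $(u_k,u_k)$. Let
$$z_k(x)=\frac{\langle u_k,x'\rangle\langle u_k,x''\rangle}{n^2},\qquad R(x,y)=\sum_{k=1}^ny_k\Big(z_k(x)-\frac1n\Big).$$
Parseval's identity and Cauchy–Schwarz give $\sum_k|z_k|\le1$, so $|R|\le2$. At the $k$-th word, $z$ is the $k$-th unit vector, so $\operatorname{loss}(w)=\sum_k|w_k-1/n|$. This is zero for $w_0$, and at least one if $w$ uses at most $n/2=N/8$ words. Apply (7). ∎

## B Comparison with Dual Methods

Juditsky and Nemirovski [14] solve a monotone problem over a difficult domain by running a first-order method on a dual problem over a simple domain and averaging the oracle's answers. For a bilinear game, our main policies correspond to their dual variables, and Lemma 5.1 corresponds to their accuracy certificate. That reduction, and a $1/\sqrt T$ rate with a constant depending on a chosen norm, are due to them. Our work adds the following.

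1. The dual step is the difference of two ordinary Q-functions, and every query in Algorithm 1 is a real decentralized opponent. No decomposition of the utility has to be known.
2. The rate follows from $|U|\le1$ alone. For binary actions, the Euclidean constant $N\|A\|_{2\to2}$ equals $N$ for a single duel. The entrywise constant $\sum_{ij}|A_{ij}|$ equals $\sqrt N$ for a Hadamard matrix scaled by $N^{-3/2}$. Lemma A.4 shows that agents who adapt their own scales avoid both losses.
3. Theorems 4.1, 4.2 and 6.1 show that the resulting bound is optimal up to logarithms in $m$, and exponentially better than any choice of meta-solver or finite self-play ratio can provide.
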